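# FedSumVR: Optimal High-Accuracy Variance Reduction for One-Gradient Federated Learning under Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Server-side variance reduction counters partial client participation by storing the latest update of every client. Under secure aggregation these updates are unavailable, since the server receives only their sum. We determine the cost of this restriction. We consider $N$ non-convex, $L$-smooth clients in unrestricted dimension, with initial gap $\Delta$. In each round, a uniformly random cohort of $M\ge2$ clients evaluates one gradient each at a common model, and the server learns the cohort and its average gradient. For exact gradients, a fixed positive heterogeneity bound and sufficiently small $\varepsilon$, the minimax number of rounds needed to find an $\varepsilon$-stationary point is

$$\Theta\left(\Big[1+\Big(\frac{N(N-M)}{M}\Big)^{1/3}\Big]\frac{L\Delta}{\varepsilon^2}\right).$$

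The lower bound holds for every randomised server, with unlimited memory and computation. The upper bound is attained by FedSumVR, which maintains SAGA-style states from sums alone. We also obtain the optimal dependence on gradient noise and heterogeneity, up to absolute constants and an additive warm-up term.

## 1 Introduction

In cross-device federated learning (FL), only a small cohort of clients takes part in each round (McMahan et al., 2017). When clients hold different data, the cohort average is a noisy estimate of the global gradient. MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) reduce this noise by keeping a table of past client updates on the server. FedAdaVR (Howlader et al., 2026) adds an adaptive server optimiser and a quantised table. An attraction of these methods is that the client procedure does not change.

The table does, however, require the server to read individual updates. Secure aggregation (Bonawitz et al., 2017) reveals only their sum. This affects the two halves of FedAdaVR differently: its gradient estimator can be computed from the sum, but its table update cannot. We ask how much variance reduction survives, and whether a better optimiser, more memory or a larger cohort can make up the loss.

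*Why the answer is a cube root.* Take $M\le N/2$. A sum gives one linear equation in $N$ unknown vectors, so refreshing the table takes about $N$ rounds, however large the cohort is. During $q$ descent steps of length $\varepsilon/L$, each client gradient can change by $q\varepsilon$. The resulting noise makes each step cost about $q^2/M$ rounds. Balancing $q\cdot q^2/M$ against $N$ gives $N^{2/3}/M^{1/3}$ rounds per step.

This calculation only describes one type of algorithm. A similar one gives the $N^{2/3}$ rate of non-convex SAGA, which SPIDER improves to $\sqrt N$ in the usual finite-sum model. Our main result is that no such improvement is possible from single-point cohort sums. The contributions are as follows.

- We prove a lower bound for all randomised servers that receive the average gradient of a uniformly random cohort at one point per round (Theorem 4.4). It holds in sufficiently high dimension for every $2\le M\le N$, and loses no logarithmic factor.
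- We give FedSumVR, which learns its table from sums and tolerates unbiased quantisation of the stored states (Theorem 4.3).
- We deduce the minimax round complexity in this model as a function of population, cohort size, noise and heterogeneity, up to constants and an additive warm-up term (Corollary 4.5).

The table lists the coefficient of $L\Delta/\varepsilon^2$ for exact gradients, small $\varepsilon$ and $2\le M\le N/2$.

| Information available | Result | Coefficient |
|---|---|---|
| Individual gradients, one point | FedVARP (Jhunjhunwala et al., 2022) | $O(1+N/M^{3/2})$ |
| Individual gradients, one point | SAGA (Reddi et al., 2016; Li and Richtárik, 2020) | $O(1+N^{2/3}/M)$ |
| Chosen clients, two points | SPIDER, PAGE (Fang et al., 2018; Li et al., 2021) | $O(1+\sqrt N/M)$ |
| **Cohort sum, one point** | **This paper** | $\Theta(N^{2/3}/M^{1/3})$ |

Appendix A discusses related work and the origins of our techniques.

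## 2 Preliminaries

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. Round $t=0,\dots,T-1$ proceeds as follows.

1. The server broadcasts a point $w_t$.
2. A cohort $S_t\subseteq[N]$ of size $M$ is drawn uniformly, independently of the past.
3. Each $i\in S_t$ computes a stochastic gradient $g_i$ of $f_i$ at $w_t$.
4. The server receives $S_t$ and $\bar g_t=\frac1M\sum_{i\in S_t}g_i$.

The server then outputs $w_T$. Each $w_t$ may be any measurable function of the earlier observations and a random seed.

To a cohort $S$ we associate the vector $a=\mathbf 1_S/M-\mathbf 1/N\in\mathbb R^N$. Direct calculation gives

$$\nu:=\|a\|^2=\frac{N-M}{MN},\qquad \mathbb Ea=0,\qquad \mathbb E\,aa^\top=\frac{\nu}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{N}\Big).\tag{1}$$

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3 FedSumVR

The server keeps a state $y_i$ for each client and one further vector $\mu$, which tracks the global gradient. It uses the same estimator as FedVARP and FedAdaVR:

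$$r=\bar g-\frac1M\sum_{i\in S}y_i+\frac1N\sum_{i=1}^Ny_i.\tag{2}$$

Since it cannot overwrite $y_i$ with $g_i$, it adds one common correction to the states of all cohort members. It also holds the model fixed for $B$ rounds between steps.

States are stored through a quantiser $\mathrm{Quant}$ that uses fresh randomness and satisfies $\mathbb E\,\mathrm{Quant}(y)=y$ and $\mathbb E\|\mathrm{Quant}(y)-y\|^2\le\omega^2$. Full precision is the case $\omega=0$.

**Algorithm 1: FedSumVR** (for $M<N$)

1. Set $w^{(0)}=0$, $\mu=0$ and $y_i=0$ for all $i$.
2. In every round, compute $r$ by (2), put $e=r-\mu$, and update
$$\mu\leftarrow\mu+\frac e2,\qquad y_i\leftarrow\mathrm{Quant}\Big(y_i+\frac{e}{2M\nu}\Big)\quad(i\in S).$$
3. Run $T_0$ warm-up rounds at $w^{(0)}$.
4. For $j=0,\dots,J-1$, run $B$ rounds at $w^{(j)}$. Let $\bar r_j$ be the average of their estimates, and set $w^{(j+1)}=w^{(j)}-\eta\bar r_j$.
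5. Output $\hat w$, chosen uniformly from $w^{(0)},\dots,w^{(J-1)}$.

The algorithm uses $T_0+BJ$ rounds. If $\sum_iy_i$ is kept as a running sum, each round takes $O(Md)$ arithmetic operations and $M$ quantiser calls.

## 4 Convergence Analysis

**Assumption 4.1 (Smoothness and initial gap).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Local noise and heterogeneity).** Given the past and the cohort, the $g_i$ are independent and unbiased, with variance at most $\sigma^2$. Moreover, $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$ for all $i$ and $w$.

Let $T^\star(\varepsilon)$ be the least $T$ such that, in every dimension, some server guarantees $\mathbb E\|\nabla f(w_T)\|^2\le\varepsilon^2$ on all instances satisfying these assumptions. Define

$$\Gamma:=1+\frac{\sigma^2}{M\varepsilon^2}+\min\Big\{\frac{\nu\sigma_g^2}{\varepsilon^2},\ (\nu N^2)^{1/3}\Big\}.$$

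**Theorem 4.3 (Convergence of FedSumVR).** Let Assumptions 4.1 and 4.2 hold and let $M<N$. If $\eta=1/(8L)$, $B^3\ge\nu N^2$ and $BJ\ge N$, then

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{24L\Delta}{J}+\frac7B\Big(\frac{\sigma^2}M+2\omega^2\Big)+4\nu\sigma_g^2\,e^{-T_0/(2N)}.$$

**Theorem 4.4 (Lower bound for every server).** In the protocol of Section 2, for all $2\le M\le N$, all $\sigma,\sigma_g\ge0$ and $L\Delta/\varepsilon^2\ge C$,

$$T^\star(\varepsilon)\ge c\,\Gamma\,\frac{L\Delta}{\varepsilon^2}.$$

**Corollary 4.5 (Minimax round complexity).** Under the conditions of Theorem 4.4,

$$c\,\Gamma\frac{L\Delta}{\varepsilon^2}\le T^\star(\varepsilon)\le C\,\Gamma\frac{L\Delta}{\varepsilon^2}+CN\log\Big(2+\frac{\nu\sigma_g^2}{\varepsilon^2}\Big).$$

The last term can be omitted when $\nu\sigma_g^2/\varepsilon^2\le(\nu N^2)^{1/3}$. In particular, if $\sigma=0$, $\sigma_g>0$, and $\varepsilon$ is sufficiently small in terms of the other parameters, then

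$$T^\star(\varepsilon)=\Theta\left(\Big[1+\Big(\frac{N(N-M)}M\Big)^{1/3}\Big]\frac{L\Delta}{\varepsilon^2}\right).\tag{3}$$

**Remark 4.6 (Dependence on cohort size).** In the regime of (3):

- For $2\le M\le N/2$, the optimal speed-up from the cohort is of order $M^{1/3}$. With individual gradients, SAGA has speed-up $M$ up to $M=N^{2/3}$.
- If half of the clients participate in every round, every server is still slower than full participation by a factor of order $N^{1/3}$.
- If $k$ random clients are absent in each round, with $1\le k\le N/2$, the slowdown is of order $k^{1/3}$.

**Remark 4.7 (When stored states help).** If $\nu\sigma_g^2/\varepsilon^2\le(\nu N^2)^{1/3}$, plain minibatch SGD is optimal up to a constant. In that range no table or adaptive optimiser improves the worst-case order.

Theorem 4.3 is proved in Appendix B. Theorem 4.4 and Corollary 4.5 are proved in Appendix C.

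## 5 Conclusion and Future Work

Cohort sums suffice to remove the heterogeneity bound from the leading term of the round complexity. The price is the factor $(N(N-M)/M)^{1/3}$. With uniformly random cohorts and one gradient at one common point per round, no server can reduce this price by more than a constant at high accuracy.

**Limitations and Future Work.** The lower bound does not cover multiple local steps, several broadcast points, stateful clients or server-chosen cohorts. It needs high dimension and excludes $M=1$. We do not show that the warm-up term is optimal. Finally, FedSumVR is compatible with the secure aggregation interface but carries no privacy guarantee, because its states approximate individual gradients.

## Appendix A: Extended Related Work and Algorithmic Differences

**Stored updates.** FedVARP and FedAdaVR apply the SAGA estimator (Defazio et al., 2014) on the server. Their analyses allow local steps, but need individual updates and provide no lower bounds. Our table update is a randomised Kaczmarz step (Strohmer and Vershynin, 2009). Updating a gradient table by such projections is the idea of JacSketch (Gower et al., 2021), which was analysed for strongly convex problems. The algorithmic contribution here is a weighting and a non-convex analysis that give the sharp rate for all cohort sizes $2\le M<N$.

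**Secure aggregation.** Lam et al. (2021) and So et al. (2021) showed that sums collected over many rounds can reveal individual updates. They study this as a privacy risk. We determine how useful this information can be for optimisation while the gradients change.

**Lower bounds.** Carmon et al. (2020) and Arjevani et al. (2023) settled the deterministic and stochastic non-convex problems. Peng et al. (2026) proved the tight bound $\Omega(N+\sqrt N L\Delta/\varepsilon^2)$ on gradient evaluations for individually smooth finite sums. In our protocol this gives the coefficient $\sqrt N/M$, which is smaller than ours by a factor of order $N^{1/6}M^{2/3}$ when $M\le N/2$. Arjevani et al. (2020) studied a different restriction, in which the indices of a convex finite sum are hidden.

**Techniques.** Chains of hidden directions and bounded radial maps come from Carmon et al. (2020). Peng et al. (2026) hide each direction behind a smooth gate, in component noise that averages to zero. Our construction adds a clock coordinate that forces motion along a line. This lets the heterogeneity reach size $q$ and be renewed every $O(q)$ links, with no loss of smoothness. Lemma C.2 is a quantitative argument in the spirit of the frozen-coordinate and cavity methods for sparse random matrices (Bordenave et al., 2011; Coja-Oghlan et al., 2020).

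## Appendix B: Convergence Analysis for FedSumVR

### B.1 Basic Notations

At the current model $w$, put $\bar y=\frac1N\sum_iy_i$ and define

$$E_0=\mu-\nabla f(w),\qquad E_i=(y_i-\bar y)-(\nabla f_i(w)-\nabla f(w)),$$

$$U=\frac{\nu}{N-1}\sum_{i=1}^N\|E_i\|^2,\qquad Q=\|E_0\|^2+U,\qquad V=\|E_0\|^2+(N-1)U.$$

Let $\bar\sigma^2=\sigma^2/M+2\omega^2$. A superscript $+$ denotes a value after one round, at the same $w$.

### B.2 Auxiliary Lemma

**Lemma B.1 (One round).** Conditionally on the past, $\mathbb Er=\nabla f(w)$, and

$$\mathbb E\|r-\nabla f(w)\|^2\le U+\frac{\sigma^2}M,\qquad \mathbb EV^+\le V-\frac Q2+\frac{\bar\sigma^2}2,\qquad \mathbb EU^+\ge\Big(1-\frac1{N-1}\Big)U.$$

*Proof.* Let $A=\sum_{i=1}^Na_iE_i$, and let $\zeta$ be the average gradient noise of the cohort. By (1), $\mathbb EA=0$ and $\mathbb E\|A\|^2=U$. Since $r=\nabla f(w)-A+\zeta$, the claims about $r$ follow.

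Before quantisation, $E_0^+=E_0+e/2$ and $E_i^+=E_i+a_ie/(2\nu)$, where $e=\zeta-E_0-A$. Hence

$$V^+-V=\langle E_0+A,e\rangle+\tfrac12\|e\|^2=-\tfrac12\|E_0+A\|^2+\tfrac12\|\zeta\|^2.$$

We have $\mathbb E\|E_0+A\|^2=Q$, and quantisation adds at most $\nu M\omega^2\le\omega^2$ in expectation. This proves the second inequality.

Finally, (1) gives $\mathbb EE_i^+=\big(1-\frac1{2(N-1)}\big)E_i$ for $i\ge1$. Jensen's inequality proves the third. ∎

### B.3 Proof of Theorem 4.3

**Step 1: Moving the model.** Let $\delta_j=\|w^{(j+1)}-w^{(j)}\|$ and $B'=\min\{B,N-1\}$. A move changes $E_0$ by at most $L\delta_j$ and the stacked vector $(E_i)_{i\ge1}$ by at most $\sqrt NL\delta_j$. By convexity, $V$ increases by at most

$$2L\delta_j\big(\|E_0\|+\sqrt{\nu N^2U}\big)\le\frac{\|E_0\|^2}4+\frac{B'U}8+\Big(4+\frac{8\nu N^2}{B'}\Big)L^2\delta_j^2,\tag{4}$$

where $E_0$ and $U$ are evaluated after the move.

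By Lemma B.1, the expected sum of $U$ over the next block is at least $U\sum_{t<B'}(1-\frac t{N-1})\ge B'U/2$. The first two terms on the right of (4) are therefore at most a quarter of the expected sum of $Q$ over that block. Also $\nu N^2/B'\le B^2$. This is the hypothesis if $B'=B$, and it follows from $B\ge N$ otherwise.

**Step 2: Total estimation error.** Let $V_0$ be the value of $V$ after the warm-up. Telescoping Lemma B.1 and (4) over the remaining $BJ$ rounds gives

$$\sum_t\mathbb EQ_t\le4\,\mathbb EV_0+2BJ\bar\sigma^2+48B^2L^2\sum_j\mathbb E\delta_j^2.$$

Within a block, the errors of $r$ are martingale differences. Thus

$$\sum_j\mathbb E\|\bar r_j-\nabla f(w^{(j)})\|^2\le\frac{4\,\mathbb EV_0}{B^2}+\frac{3J\bar\sigma^2}B+48L^2\sum_j\mathbb E\delta_j^2.\tag{5}$$

**Step 3: Descent.** Smoothness gives

$$f(w^{(j+1)})\le f(w^{(j)})-\frac\eta2\|\nabla f(w^{(j)})\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\delta_j^2+\frac\eta2\|\bar r_j-\nabla f(w^{(j)})\|^2.\tag{6}$$

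Sum (6) and insert (5). For $\eta=1/(8L)$, the coefficient of $\sum_j\mathbb E\delta_j^2$ is $-3.5L+3L<0$. Hence

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{16L\Delta}J+\frac{4\,\mathbb EV_0}{B^2J}+\frac{3\bar\sigma^2}B.$$

Initially $V\le2L\Delta+\nu N\sigma_g^2$, because $\|\nabla f(0)\|^2\le2L\Delta$. Since $Q\ge V/N$, Lemma B.1 gives

$$\mathbb EV_0\le2L\Delta+\nu N\sigma_g^2e^{-T_0/(2N)}+N\bar\sigma^2.$$

Substituting this and using $BJ\ge N$ completes the proof. ∎

## Appendix C: Lower Bound for Arbitrary Servers

### C.1 Basic Notations and the Hard Instance

The instance has $K$ links. Link $k$ has a *key* $v_k\in\mathbb R^m$ and a *latch* $u_k\in\mathbb R^m$. Aligning with the key reveals the latch. Setting the latch moves a clock forward and exposes the next key. Draw the $v_k$ from $\mathcal N(0,I/m)$ and the $u_k$ uniformly from the unit sphere, all independently.

**The global objective.** Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Define

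$$\kappa_r(z)=1-\chi(\|z\|^2/r^2-1),\qquad\rho_r(z)=\kappa_r(z)\,z.$$

The map $\rho_r$ is the identity for $\|z\|\le r$, vanishes for $\|z\|\ge2r$, and has norm at most $2r$. Its first and second derivatives are bounded by $C$ and $C/r$, in every dimension.

The variable is $w=(s,z,x_1,\dots,x_K)\in\mathbb R\times(\mathbb R^m)^{K+1}$, where $s$ is the clock. For absolute constants $A_1,A_2,A_3,R,R'\ge1$ chosen below, let

$$\pi_k=\langle v_k,\rho_R(z)\rangle,\qquad\ell_k=\langle u_k,\rho_{R'}(x_k)\rangle,\qquad\alpha_k=\chi(\ell_k-2),$$

with $\alpha_0=1$ and $\alpha_{K+1}=0$. We use the scalar functions

$$\gamma(x)=\chi(4x-1),\qquad\lambda(x)=A_1\chi\big(\tfrac{x+2}5\big),\qquad\Lambda(x)=A_3\chi\big(\tfrac{x-1}3\big),$$

$$\beta(x)=\chi(x+1)-\chi(x-1),\qquad\Xi(x)=\int_{x-1}^x\chi(r)\,dr,\qquad\Upsilon(x)=\int_0^x(2\chi(r-1)-1)\,dr.$$

Note that $\beta=1$ on $[0,1]$ and $\beta=0$ outside $(-1,2)$. The gate of link $k$ is $G_k=\alpha_{k-1}(1-\alpha_k)\beta(s-k)$. Define

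$$F(w)=\frac{\|z\|^2}2+\sum_{k=1}^K\frac{\|x_k\|^2}2-\Psi(s,\pi,\ell),$$

$$\Psi=-A_2\Upsilon(s)+\sum_{k=1}^K\Big[2A_2\alpha_k\Xi(s-k)+\Lambda(\ell_k)+G_k\pi_k+\big(\alpha_{k+1}+G_k\gamma(\pi_k)\big)\lambda(\ell_k)\Big].$$

**The clients.** Let $q$ be an integer satisfying

$$\nu q^2\ge C_*,\qquad\nu q^3\le N,\tag{7}$$

where $C_*$ is a sufficiently large absolute constant. Then $\nu q^2\le(\nu N^2)^{1/3}\le N^{2/3}$. In particular, $q\ge2R$, $N$ is large, and $M\le N-2$.

Put $p=\min\{q,K\}$ and $P=1+\lfloor(K-p)/(5q)\rfloor$, so that $Pp\ge K/6$. For $j=0,\dots,P-1$, *segment* $j$ is the clock interval $[(5j-2)q,(5j+3)q)$. Its bump function is

$$b_j(s)=\chi(s/q+2-5j)-\chi(s/q-2-5j),$$

and its *protected keys* are $k=5jq+1,\dots,5jq+p$. The bump vanishes outside the segment. For each protected key $k$, it equals $1$ wherever $\beta(s-k)\ne0$.

Draw independent vectors $\xi_{j,i}\sim\mathcal N(0,I/m)$, let $\bar\xi_j=\frac1N\sum_i\xi_{j,i}$, and set

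$$f_i(w)=F(w)+q\sum_{j=0}^{P-1}b_j(s)\,\langle\xi_{j,i}-\bar\xi_j,\rho_q(z)\rangle.\tag{8}$$

The average of the $f_i$ is exactly $F$. Clients return exact gradients.

Let $\mathcal E$ be the event that all $\|v_k\|\in[0.9,2]$ and all $\|\xi_{j,i}\|\le2$. Its probability tends to $1$ as $m\to\infty$.

### C.2 Auxiliary Lemmas and Full Proofs

**Lemma C.1 (Properties of the instance).** The constants can be chosen so that, on $\mathcal E$:

1. every $f_i$ is $C$-smooth, $\|\nabla f_i-\nabla F\|\le Cq$, and $F(0)-\inf F\le CK$;
2. $\|\nabla F(w)\|\le1/4$ implies $\ell_K>3$.

*Proof.* We choose the constants in the following order.

- Choose $A_1$ so that $\lambda'\ge4$ on $[-1,2]$.
- The derivative $\partial\Psi/\partial\pi_k=G_k(1+\gamma'(\pi_k)\lambda(\ell_k))$ is bounded, and is nonzero for at most three $k$. So $\|\nabla_z\Psi\|$ has a bound independent of $R$. Take $R$ larger than this bound plus $1$. Then $|\pi_k|\le4R$.
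- Choose $A_2$ larger than $1+\sup|\beta'|\cdot(4R+A_1)$.
- All terms of $\partial\Psi/\partial\ell_k$ other than $\Lambda'(\ell_k)$ are now bounded. Choose $A_3$ so that $\partial\Psi/\partial\ell_k\ge4$ whenever $\ell_k\in[2,3]$.
- The norm $\|\nabla_{x_k}\Psi\|$ now has a bound independent of $R'$. Take $R'$ larger than this bound plus $1$.

*Part 1.* The $k$th summand of $\Psi$ is bounded and has bounded Hessian. Among the $x$-blocks it involves only $x_{k-1},x_k,x_{k+1}$. At any point, at most three summands have nonzero derivatives involving $s$ or $z$. Hence $\|\nabla^2F\|\le C$. Since $\Upsilon\ge-2$ and $F(0)=0$, the gap is at most $CK$.

The added terms in (8) are supported in disjoint segments. Each has the form $q^2\phi(s/q,z/q)$, where $\phi$ has bounded first and second derivatives. This gives the remaining bounds.

*Part 2.* Suppose $\|\nabla F(w)\|\le1/4$. Then $\|z\|<R$ and $\|x_k\|<R'$, so the radial maps are locally the identity. Differentiating along $u_k$ gives

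$$|\ell_k-\partial\Psi/\partial\ell_k|\le1/4.$$

Thus $\ell_k\notin[2,3]$, and every $\alpha_k$ is $0$ or $1$.

If $\alpha_k=0$, then $\ell_k<2$ and

$$\partial\Psi/\partial\ell_k=\Lambda'(\ell_k)+\big(\alpha_{k+1}+G_k\gamma(\pi_k)\big)\lambda'(\ell_k)\ge0.$$

It follows that $\ell_k\ge-1/4$, and so $\lambda'(\ell_k)\ge4$. Therefore

$$\alpha_k=0\quad\Longrightarrow\quad\alpha_{k+1}+G_k\gamma(\pi_k)<1.\tag{9}$$

Suppose some $\alpha_k$ with $k\le K$ is zero, and take the first such $k$. By (9), all later ones are zero too, so only the gate $G_k$ can be nonzero. The sum of the $\Xi'$ terms telescopes, giving

$$\partial_sF=A_2\big(2\chi(s-k)-1\big)-\beta'(s-k)\big(\pi_k+\gamma(\pi_k)\lambda(\ell_k)\big).$$

The choice of $A_2$ forces $s\in(k,k+1)$, so $G_k=1$. Differentiating along $v_k$ now gives $\pi_k\ge\|v_k\|^2-\|v_k\|/4>1/2$. Then $\gamma(\pi_k)=1$, contradicting (9). ∎

The next lemma shows that a new cohort vector is rarely close to the span of earlier ones. It is the only place where $M\ge2$ is used. It fails for $M=1$, since a client may simply return.

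**Lemma C.2 (Distance of a new cohort).** There is an absolute constant $c_0>0$ such that the following holds. Let $N\ge C$, $2\le M\le N-2$ and $n\le c_0N$. For independent cohort vectors $a,a_1,\dots,a_n$ and $N^{-1/3}\le\tau\le1$,

$$\mathbb P\big(\operatorname{dist}(a,\operatorname{span}(a_1,\dots,a_n))^2<\tau\nu\big)\le C\tau^2.$$

*Proof.* Replacing every cohort by its complement multiplies all cohort vectors by one nonzero scalar. We may therefore assume $M\le N/2$. Let

$$W_0=\operatorname{span}(\mathbf 1_{S_1},\dots,\mathbf 1_{S_n}),\qquad W_*=W_0+\operatorname{span}(\mathbf 1).$$

The distance in the statement equals $\operatorname{dist}(\mathbf 1_S,W_*)/M$, and $\nu\le1/M$. It suffices to prove

$$\mathbb P\big(\operatorname{dist}(\mathbf 1_S,W_*)^2<\tau M\big)\le C\tau^2.\tag{10}$$

**Step 1: The case $\tau M>1/8$.** We may assume $\tau\le0.4$. We use convex concentration (Boucheron et al., 2013, Theorem 6.10): a convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$.

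Fix $W_*$ and let $\Pi$ be the orthogonal projection onto it. Form a set $S'$ by including each client independently with probability $M/N$. Obtain $S$ from $S'$ by adding or deleting uniformly chosen clients. For small $c_0$ and large $N$,

$$\mathbb E\big\|\Pi(\mathbf 1_{S'}-\tfrac MN\mathbf 1)\big\|^2\le(n+1)M/N\le M/100.$$

By convex concentration and Chernoff's bound, outside an event of probability $Ce^{-cM}$ this norm is at most $0.2\sqrt M$ and $\|\mathbf 1_S-\mathbf 1_{S'}\|\le0.1\sqrt M$. Since $\|\mathbf 1_S-\frac MN\mathbf 1\|^2\ge M/2$, we then have $\operatorname{dist}(\mathbf 1_S,W_*)^2\ge0.41M$. Finally, $e^{-cM}\le C/M^2\le C\tau^2$.

From now on $\tau M\le1/8$. In particular, $M\le N/4$.

**Step 2: Two estimates for a fixed subspace.** Define

$$\mathrm{fr}(W,x)=\tfrac1N\,\#\{i:\operatorname{dist}(e_i,W)^2<x\}.$$

Adding $r$ vectors to $W$ decreases $\sum_i\operatorname{dist}(e_i,W)^2$ by at most $r$, and increases no term. Hence, if $W'$ lies in the span of $W$ and $r$ further vectors,

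$$\mathrm{fr}(W',x)\le\mathrm{fr}(W,2x)+\frac r{Nx}.\tag{11}$$

Put $\theta=4c_0\le1/4$. Suppose $\dim W\le c_0N+1$ and $0<x\le1/8$. Let $Y$ be a uniform $k$-subset of a fixed set of at least $N-1$ clients, where $1\le k\le N/4$. We claim that

$$\mathbb P\big(\operatorname{dist}(\mathbf 1_Y,W)^2<x\big)\le2\theta^{k-1}\,\mathrm{fr}(W,4x)+\frac1{Nx}.\tag{12}$$

Let $e_i^\perp$ be the projection of $e_i$ onto $W^\perp$, and call $i$ *frozen* if $\|e_i^\perp\|^2<4x$. At most $2\dim W\le\theta(N-1)$ clients are frozen. The probability that all members of $Y$ are frozen is therefore at most the first term of (12).

Otherwise, list $Y$ in random order. Condition on the position of its first unfrozen member $i$ and on all its other members. Then $i$ is uniform over at least $N/2$ unfrozen clients. The event in (12) requires $\|e_i^\perp-v\|^2<x$ for a fixed vector $v\in W^\perp$. This forces $v\ne0$ and $\langle e_i^\perp,v/\|v\|\rangle^2\ge3x$. These squared inner products sum to $1$ over all clients, so at most $1/(3x)$ clients qualify. This proves (12).

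**Step 3: Few clients are frozen.** Let

$$\varphi(x)=\mathbb E\,\mathrm{fr}(W_0,x)=\mathbb P\big(\operatorname{dist}(e_1,W_0)^2<x\big),\qquad\psi(x)=x^2+\frac1{Nx}.$$

The number $A=\sup_{x>0}\varphi(x)/\psi(x)$ is finite. We show that $A\le CM^5$. For $x>1/2$ the ratio is at most $4$, so take $x\le1/2$.

Let $I=\{t:1\in S_t\}$ and $D=|I|$. For $t\in I$, put

$$W_t=\operatorname{span}(e_1,\ \mathbf 1_{S_r}:r\ne t),\qquad d_t=\operatorname{dist}(\mathbf 1_{S_t\setminus\{1\}},W_t).$$

Suppose that $d_t^2\ge2D^2x$ for all $t\in I$. Choose $h_t\perp W_t$ with $\langle h_t,\mathbf 1_{S_t}\rangle=1$ and $\|h_t\|=1/d_t$. The vector $h=e_1-\sum_{t\in I}h_t$ is orthogonal to $W_0$, has first coordinate $1$, and satisfies $\|h\|^2\le1+1/(2x)\le1/x$. Thus $\operatorname{dist}(e_1,W_0)^2\ge x$. Consequently, $\varphi(x)$ is at most the probability that $d_t^2<2D^2x$ for some $t\in I$.

Condition on $I$. The set $S_t\setminus\{1\}$ is a uniform $(M-1)$-subset of $[N]\setminus\{1\}$, independent of $W_t$. So (12) applies with $k=M-1\ge1$, provided $16D^2x\le1$.

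To bound $\mathrm{fr}(W_t,\cdot)$, draw an independent copy $I'$ of $I$. Keep the cohorts with indices outside $I\cup I'$. Redraw the others, conditioned to contain client $1$ exactly at the indices in $I'$. Given $I$, the new cohorts are independent and uniform. The space $W_t$ lies in the span of their indicators and at most $D+|I'|$ further vectors. Since $\mathbb E|I'|\le M$, (11) gives

$$\mathbb E[\mathrm{fr}(W_t,y)\mid I]\le\varphi(2y)+\frac{D+M}{Ny}.$$

A union bound over $t\in I$ now yields

$$\varphi(x)\le\mathbb P(16D^2x>1)+2\theta^{M-2}\,\mathbb E\big[D\,\varphi(16D^2x)\big]+\frac M{Nx}.$$

Markov's inequality and the definition of $A$ give

$$\frac{\varphi(x)}{\psi(x)}\le256\,\mathbb ED^5+512\,\theta^{M-2}A\,\mathbb ED^5+M.$$

The variable $D$ is binomial with mean at most $c_0M$, so $\mathbb ED^5\le52c_0M^5$. Since $M^54^{2-M}$ is bounded, a small absolute $c_0$ makes the coefficient of $A$ at most $1/2$ for all $M\ge2$. Hence $A\le CM^5$.

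**Step 4: Conclusion.** Apply (12) to $W_*$ with $k=M$ and $x=\tau M$, and then apply (11). The probability in (10) is at most

$$2\theta^{M-1}\Big(\varphi(8\tau M)+\frac1{4N\tau M}\Big)+\frac1{N\tau M}\le C\Big(\tau^2+\frac1{N\tau}\Big)\le C\tau^2.\qquad∎$$

**The cost of hiding a key.** Fix a server that runs for $T$ rounds. A round is *charged* to segment $j$ if its clock value $s_t$ lies in that segment. This is decided before the cohort is drawn. We may therefore draw in advance an independent list of cohorts for each segment, and one for uncharged rounds, and always use the next unused entry.

Define the exit time of link $k$ by

$$T_k=\min\{t\le T:\ \pi_k(w_t)\ge1/4\ \text{ or }\ \ell_l(w_t)\ge1\text{ for some }l\ge k\},$$

with $\min\emptyset=\infty$. For a protected key $k$ of segment $j$, let $c_t^k\in[0,1]$ be the value of $\alpha_{k-1}\beta(s-k)\kappa_R(z)$ at $w_t$. Put

$$H_t^k=\min\big\{\|h\|^2:\ h\in\mathbb R^N,\ \langle a_r,h\rangle=c_r^k\text{ for all }r<t\text{ charged to }j\big\},$$

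$$Z_t^k=\min\Big\{1,\frac{H_t^k}{\delta q^2}\Big\},\qquad\delta=\frac1{6000R^2}.$$

Both quantities are nondecreasing in $t$. The vector $h$ describes a change of the client noise that cancels a change of the key in all observations so far. While $Z_t^k<1$, such a change is small.

**Lemma C.3 (A hidden key is rarely found).** For sufficiently large $m$, every protected key satisfies

$$\mathbb P(T_k\le T,\ Z^k_{T_k}<1)\le1/10.$$

*Proof.* Let $k$ belong to segment $j$. Form $F^k$ from $F$ by replacing $\gamma(\pi_k)$, and also $\alpha_l$ and $\Lambda(\ell_l)$ for all $l\ge k$, by zero. Then $F^k=F$ on the open set where $\pi_k<1/4$ and $\ell_l<1$ for all $l\ge k$.

Run the server with $F^k$ in place of $F$ in (8), using the same seed and cohort lists. The two runs agree up to and including $w_{T_k}$, so the event in the lemma is the same for both. We analyse the modified run.

This run is independent of $u_k,\dots,u_K$. By Chebyshev's inequality, the probability that $\ell_l(w_t)\ge1$ for some $l\ge k$ and $t\le T$ is at most $CK(T+1)/m$.

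Condition on the seed, the cohort lists, and all vectors of the instance except $X=(v_k,\xi_{j,1},\dots,\xi_{j,N})$. Each response is an affine function of $X$, with coefficients determined by earlier responses. Let $\mathcal F_t$ be generated by the responses before round $t$. By induction, the law of $X$ given $\mathcal F_t$ is Gaussian with covariance $\Pi_t/m$, where $\Pi_t$ projects onto the common kernel of the linear parts so far.

Suppose $Z_t^k<1$, and let $h$ attain $H_t^k$. Take a unit vector $e\in\mathbb R^m$ orthogonal to $z_0,\dots,z_{t-1}$. Adding $(e,h_1e/q,\dots,h_Ne/q)$ to $X$ changes the average function of the cohort of round $r$ by

$$\langle e,z\rangle\Big[b_j(s)\kappa_q(z)\langle a_r,h\rangle-\alpha_{k-1}\beta(s-k)\kappa_R(z)\Big].$$

For $r<t$, both factors vanish at $w_r$. For the second factor there are two cases. If round $r$ is not charged to $j$, both of its terms are zero. If it is charged to $j$, then $\langle a_r,h\rangle=c_r^k$, and $c_r^k\ne0$ implies $b_j\kappa_q=1$.

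The gradient at $w_r$ is therefore unchanged, so this direction lies in the kernel. It follows that

$$\operatorname{Var}(\langle v_k,e\rangle\mid\mathcal F_t)\ge\frac1{m(1+\|h\|^2/q^2)}\ge\frac1{m(1+\delta)}.$$

Summing over an orthonormal family of at least $m-T$ such vectors $e$ gives

$$\operatorname{tr}\operatorname{Cov}(v_k\mid\mathcal F_t)\ge1-\delta-T/m.\tag{13}$$

Let $\hat v_t=\mathbb E[v_k\mid\mathcal F_t]$ and $\vartheta=\max\{t\le T:Z_t^k<1\}$. Because the lists are fixed, $Z_{t+1}^k$ is $\mathcal F_t$-measurable, so $\vartheta$ is a stopping time. Since $\mathbb E\|v_k\|^2=1$, (13) gives $\mathbb E\|\hat v_\vartheta\|^2\le\delta+T/m$. By Doob's inequality,

$$\mathbb P\Big(\max_{t\le\vartheta}\|\hat v_t\|\ge\frac1{16R}\Big)\le256R^2(\delta+T/m).$$

Outside this event, $\pi_k(w_t)\ge1/4$ with $t\le\vartheta$ requires $\langle v_k-\hat v_t,\rho_R(z_t)\rangle\ge1/8$. This variable is conditionally centred, with variance at most $4R^2/m$. In total, the probability in the lemma is at most $256/6000+CK(T+1)/m$, which is below $1/10$ for large $m$. ∎

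**Lemma C.4 (Most keys stay hidden).** Let $n=\lfloor c_1p\nu q^2\rfloor$, where $c_1$ is a sufficiently small absolute constant. Let $\mathcal L_j$ be the event that at most $n$ rounds are charged to segment $j$. Then

$$\mathbb E\Big[\mathbf 1_{\mathcal L_j}\sum_{k\text{ protected in }j}Z^k_{\min(T_k,T)}\Big]\le\frac p{10}.$$

*Proof.* Let $O_k$ be the first time at which $\ell_{k-1}(w_t)\ge1$, with $O_1=0$. Call $k$ *active* in round $t$ if $O_k\le t<T_k$. For $k<k'$ we have $T_k\le O_{k'}$, so at most one key is active in any round. Also $c_t^k=0$ for $t<O_k$. The sum in the lemma is therefore at most the total increment of the active key's $Z$ over the first $n$ rounds charged to $j$.

Consider such a round $t$, with an active key $k$ protected in $j$ and $Z_t^k<1$. Let $h$ attain $H_t^k$. It lies in the span of the earlier cohort vectors of the segment. Let $a_t^\perp$ be the component of $a_t$ orthogonal to this span, and let $d_t=\|a_t^\perp\|$. If $d_t>0$, adding a multiple of $a_t^\perp$ to $h$ gives

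$$H_{t+1}^k\le H_t^k+\frac{(c_t^k-\langle a_t,h\rangle)^2}{d_t^2}.$$

With $\tau=N^{-1/3}$, it follows that

$$Z_{t+1}^k-Z_t^k\le\mathbf 1\{d_t^2<\tau\nu\}+\frac{2\cdot\mathbf 1\{d_t^2\ge\tau\nu\}}{\delta q^2d_t^2}+\frac{2\langle a_t,h\rangle^2}{\delta q^2\tau\nu}.\tag{14}$$

The vector $h$ is determined before $a_t$ is drawn, and $\|h\|^2<\delta q^2$. By (1), the conditional expectation of the last term is at most $4N^{-2/3}$.

The first two terms depend only on the cohort list of the segment. We may therefore sum them over all of its first $n$ entries, whether or not these are used. By (7), $n\le c_1N\le c_0N$, so Lemma C.2 applies. For each entry, with distance $d$ from the span of its predecessors, it gives

$$\mathbb P(d^2<\tau\nu)\le CN^{-2/3},\qquad\mathbb E\Big[\frac\nu{d^2}\mathbf 1\{d^2\ge\tau\nu\}\Big]\le1+\int_1^{1/\tau}\frac C{x^2}\,dx\le C.$$

Since $N^{-2/3}\le1/(\nu q^2)$, the expected total of (14) is at most $Cn/(\delta\nu q^2)\le Cc_1p/\delta$. Choose $c_1$ to make this at most $p/10$. ∎

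### C.3 Proof of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* It suffices to prove a lower bound for each of the three terms of $\Gamma$.

**Step 1: The first two terms.** We use two published results, valid for randomised algorithms in sufficiently high dimension when $L\Delta/\varepsilon^2\ge C$. To obtain $\mathbb E\|\nabla f\|\le\varepsilon$ for every $L$-smooth function with gap $\Delta$, an algorithm needs:

- at least $cL\Delta/\varepsilon^2$ exact gradients (Carmon et al., 2020);
- at least $cL\Delta\sigma^2/\varepsilon^4$ unbiased stochastic gradients of variance at most $\sigma^2$ (Arjevani et al., 2023).

Give all clients the same function. A round can then be simulated by one exact gradient, or by $M$ stochastic gradients. This proves the first two terms.

**Step 2: Parameters for the third term.** Assume $\nu>0$, since the term is zero otherwise. For a small absolute $c_2$, take

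$$K=\Big\lfloor\frac{c_2L\Delta}{\varepsilon^2}\Big\rfloor,\qquad q=\Big\lfloor c_2\min\Big\{\frac{\sigma_g}\varepsilon,\Big(\frac N\nu\Big)^{1/3}\Big\}\Big\rfloor.$$

The third term of $\Gamma$ is at most $\nu(q+1)^2/c_2^2$. If $\nu q^2<C_*$, it is bounded by a constant and Step 1 suffices. Otherwise (7) holds. Taking $C_*\ge1/c_1$ ensures that $n\ge c_1p\nu q^2/2$.

**Step 3: Every fast server fails.** Let $T\le nP/10$. At most $P/10$ segments can receive more than $n$ rounds.

Let $\mathcal S$ be the event that $\mathcal E$ holds and $\|\nabla F(w_T)\|\le1/4$. By Lemma C.1, $\mathcal S$ implies $T_k\le T$ for all $k$. For each protected key $k$ of each segment $j$, therefore,

$$\mathbb P(\mathcal S)\le\mathbb P(T_k\le T,\,Z^k_{T_k}<1)+\mathbb P(\mathcal L_j^c)+\mathbb E\big[\mathbf 1_{\mathcal L_j}Z^k_{\min(T_k,T)}\big].$$

Average this over the $Pp$ protected keys. Lemmas C.3 and C.4 give $\mathbb P(\mathcal S)\le3/10$. For large $m$ we also have $\mathbb P(\mathcal E)\ge9/10$. Hence some fixed instance in $\mathcal E$ has $\|\nabla F(w_T)\|>1/4$ with probability at least $2/3$.

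**Step 4: Scaling.** Let $L_0$ be the absolute smoothness bound from Lemma C.1, and define

$$\tilde f_i(w)=\frac{64L_0\varepsilon^2}{L}\,f_i\Big(\frac{Lw}{8L_0\varepsilon}\Big).$$

These functions are $L$-smooth, and all gradients are multiplied by $8\varepsilon$. For small $c_2$, the gap is at most $CK\varepsilon^2/L\le\Delta$ and the heterogeneity is at most $Cq\varepsilon\le\sigma_g$.

A server for the scaled problem is also a server for the original one. By Step 3, if it uses at most $nP/10$ rounds, then on some admissible instance its output has gradient norm above $2\varepsilon$ with probability at least $2/3$. Consequently,

$$T^\star(\varepsilon)>\frac{nP}{10}\ge cK\nu q^2\ge c\,\frac{L\Delta}{\varepsilon^2}\min\Big\{\frac{\nu\sigma_g^2}{\varepsilon^2},(\nu N^2)^{1/3}\Big\}.\qquad∎$$

*Proof of Corollary 4.5.* The lower bound is Theorem 4.4.

Suppose first that $\nu\sigma_g^2/\varepsilon^2\le(\nu N^2)^{1/3}$, which includes the case $M=N$. Use steps 4 and 5 of Algorithm 1 with $r=\bar g$ and $\eta=1/(8L)$, and keep no states. By (1), $\bar g$ has variance at most $\sigma^2/M+2\nu\sigma_g^2$. Summing (6) gives

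$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{16L\Delta}J+\frac{\sigma^2/M+2\nu\sigma_g^2}B.$$

Thus $J=O(L\Delta/\varepsilon^2)$ and $B=O(\Gamma)$ suffice.

Otherwise, apply Theorem 4.3 with any $\omega\le\varepsilon$ and

$$B=\Big\lceil\max\Big\{(\nu N^2)^{1/3},\frac{14\bar\sigma^2}{\varepsilon^2}\Big\}\Big\rceil,\qquad J=\Big\lceil\max\Big\{\frac{96L\Delta}{\varepsilon^2},\frac NB\Big\}\Big\rceil,\qquad T_0=\Big\lceil2N\log\Big(1+\frac{16\nu\sigma_g^2}{\varepsilon^2}\Big)\Big\rceil.$$

The three error terms are at most $\varepsilon^2/4$, $\varepsilon^2/2$ and $\varepsilon^2/4$, and $T_0+BJ$ satisfies the stated bound. Finally, $\nu N^2=N(N-M)/M$, and the logarithmic term is of lower order as $\varepsilon\to0$. This proves (3). ∎
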